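# Blind Spots of Low-Rank Adapters with Frozen Random Factors: Sharp Limits on Robust Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Low-Rank Adaptation (LoRA) adds $BA$ to a weight matrix, where $A$ is Gaussian and frozen and only $B$ is trained. We show that freezing $A$ has a cost that no training can remove. Call an input a *blind spot* if the frozen factors annihilate all of its features. At such an input, every fine-tuned model coincides exactly with the pre-trained one.

We prove that, with high probability, any large enough family of inputs that the backbone tells apart contains a blind spot. For $T$ adapters of rank $r$ in a multi-layer perceptron, it suffices that the features have collision entropy of order $rT/\varepsilon^2$ at some scale $\varepsilon$, and dimension of order $rT$ below that scale. The backbone need not be random, smooth or even continuous.

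For bi-Lipschitz features on $\mathbb R^d$, the nearest blind spot lies at distance $\Theta(\sqrt{rT/d})$. On every such backbone, some robust two-point task needs $rT=\Omega(d)$ when $A$ is frozen, but only rank one when $B$ is frozen. For wide random ReLU networks we find the threshold at every radius $\rho$, up to universal constants: $rT^3\asymp d\log(1+T^2\rho^2)$.

## 1 Introduction

Foundation models are often fine-tuned in order to remove a behaviour, such as a wrong prediction or an unsafe response. For that purpose a low average error is not enough. The old behaviour should not be recoverable by a slight change of the input.

**Low-Rank Adaptation.** LoRA [14] replaces a pre-trained matrix $W$ by $W+BA$, where $A$ has $r$ rows and $B$ has $r$ columns. The factor $A$ reads $r$ linear measurements of the layer's input, and $B$ turns them into a correction.

**Asymmetry in Low-Rank Adapters.** Zhu et al. [29] found that $A$ can be drawn at random and frozen with little loss of accuracy. Kratsios, Cheng, Lucchi and Sáez de Ocáriz Borde [16] asked whether this method is reliable in a *single* run, with a single draw of the random factors. They give a high-probability bound of $\tilde O(\sqrt{r/N})$ on the generalization gap from $N$ samples. The bound is the same whichever factor is frozen, and they recommend freezing $A$.

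**Open Theoretical Questions.** That guarantee assumes that the data are independent of the random factors. But the factors are stored in every checkpoint, and in federated fine-tuning all clients share them [25]. Anyone who knows them can choose inputs accordingly.

> **(Q1)** *Can a small change of the input switch off every adapter built on the same frozen factors?*

> **(Q2)** *How much rank prevents this, and does the answer depend on which factor is frozen?*

**Contributions.**

- Theorem 1 answers (Q1) affirmatively for arbitrary backbones. Its hypothesis concerns only the distance between the features of two random perturbations. The blind spot can be required to lie in any prescribed set of non-negligible probability.
- Theorem 2 is a converse, and together they answer (Q2). They match up to constants for bi-Lipschitz backbones (Corollary 1) and, at every radius, for deep random ReLU networks (Theorem 3). Corollary 4 separates the two factors by a rank gap of order $d$.

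**Technical Contributions.** A blind spot is a common zero of many Gaussian fields with different, arbitrary covariances. When features vary by about $\varepsilon$, the usual second-moment method finds a zero only with probability about $\varepsilon^{rT}$. Linearization is unavailable because no regularity is assumed.

We instead show that the occupation density of each field is exponentially close to an entire function of order two. Cartan's estimate then bounds this density from below, even $1/\varepsilon$ standard deviations from its bulk. The bound is strong enough to impose the equations one at a time, at an entropy cost of $O(\varepsilon^{-2})$ each.

## 2 Related Works

**Adapters with Frozen Factors.** Frozen input factors appear in [25, 28, 29]. Recent work studies their privacy [15] and compares the accuracy of freezing either factor [23]. Luong and Chen [18] attribute LoRA's failure to erase backdoors to the size and alignment of the learned update. The obstruction found here holds for all values of the trained factors simultaneously.

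**Previous Theoretical Works.** Adversarial examples are known for networks whose weights are *all* random [2, 7], by arguments based on local linearity. Here the backbone is arbitrary, and many equations must hold exactly. Hardt and Woodruff [12] exploit the kernel of a linear sketch, and Goldwasser et al. [10] hide backdoors in random features.

Gordon's theorem [11] says when a random subspace misses a set. The converse in [1] needs convexity, as does its recent application to random reparameterizations [5]. Montanari and Subag [20] treat random equations with rotation-invariant covariances. We know of no earlier result on the exact reversal of adapters.

Three older ideas enter our main proof. Berman [3] used analytic local times to study the range of Gaussian paths; see also [8]. Energy estimates for slices of a measure are classical [19]. Adding constraints one at a time comes from work on the perceptron [26].

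## 3 Main Robustness Guarantees

**Setup.** Inputs lie in a Polish space $\mathcal X$. The pre-trained model $f_0$ is any feed-forward computation built from Borel maps. Adapters are attached to matrices $W^{(1)},\dots,W^{(T)}$, listed in order of evaluation.

On input $x$, the *pre-trained* model applies $W^{(t)}$ once, to a feature matrix $H_t(x)\in\mathbb R^{d_t\times n}$. In a transformer, $n$ is the number of tokens. In the multi-layer perceptrons of [16], $n=1$, and we then write $h_t$ for $H_t$.

The frozen factors $A^{(t)}\in\mathbb R^{r\times d_t}$ have independent $N(0,1)$ entries. The fine-tuned model $f_{A,B}$ uses $W^{(t)}+B^{(t)}A^{(t)}$ in place of $W^{(t)}$. There is no restriction on $B$.

**Definition 1.** An input $x$ is a *blind spot* if $A^{(t)}H_t(x)=0$ for all $t$.

**Lemma 1 (Exact Reversal).** *If $x$ is a blind spot, then $f_{A,B}(x)=f_0(x)$ for every $B$.*

*Proof.* If the two computations agree before the $t$-th adapter, then that adapter receives $H_t(x)$ and adds $B^{(t)}A^{(t)}H_t(x)=0$. Induct on $t$. ∎

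Blind spots depend only on the kernels of the $A^{(t)}$. Other variances, and uniformly random orthonormal rows, are therefore covered too.

**Preliminaries and Notation.** We write $|\cdot|$ for the Euclidean norm, $c,C$ for positive universal constants, and $\asymp$ for equality up to such constants.

| Symbol | Meaning |
|---|---|
| $\bar H_t,\ \bar h_t$ | features with each nonzero column scaled to unit length |
| $s_{\min}(M)$ | the minimum of $\lvert M\omega\rvert$ over unit vectors $\omega$ |
| $\operatorname{sep}(x,x')$ | $\min_t s_{\min}(\bar H_t(x)-\bar H_t(x'))$ |
| $K$ | $n(r+n)T$, which is at most $2rT$ when $n=1$ |

Scaling columns does not change the blind spots. For $n=1$, $\operatorname{sep}(x,x')$ is the smallest distance between the normalized features of $x$ and $x'$ in any adapted layer.

### 3.1 Main Upper-Bound on the Distance to a Blind Spot

Let $\mu$ be a probability measure on $\mathcal X$. It may describe noisy copies of one input, or the data distribution itself.

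**Assumption 1 (The Backbone Tells Inputs Apart).** There are $\varepsilon\in(0,1]$, $m>0$ and $s_0\in[0,1)$ such that independent $X,X'\sim\mu$ satisfy

$$\mathbb P\big(\operatorname{sep}(X,X')<s\varepsilon\big)\le e^{-m}s^{2K}\qquad\text{for all }s\in(s_0,1].\tag{1}$$

Thus $m$ is a lower bound on the collision entropy of the features at scale $\varepsilon$. The factor $s^{2K}$ asks for dimension at least $2K$ at finer scales, down to $s_0\varepsilon$.

**Theorem 1 (Existence of Blind Spots).** *Suppose that Assumption 1 holds, that $0<\delta<1$, and that*

$$m\varepsilon^2\ \ge\ C\log(2n)\,\big(K+n\log^2(2/\delta)\big).\tag{2}$$

*Fix a Borel set $D$ with $\mu(D)\ge e^{-m/4}$. With probability at least $1-\delta$ over the frozen factors, some $x\in D$ satisfies*

$$\max_t\|A^{(t)}\bar H_t(x)\|_F\le\sqrt{n(r+n)}\;\varepsilon s_0 .$$

*In particular, if $s_0=0$ then $D$ contains a blind spot.*

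For $n=1$, condition (2) reads $m\varepsilon^2\ge C(rT+\log^2(2/\delta))$. It involves no width, weight norm or Lipschitz constant.

**Example 1 (Discrete Inputs).** Let $\mu$ be uniform on $N$ inputs with pairwise separation at least $\varepsilon$. Then (1) holds with $m=\frac12\log N$ and $s_0=N^{-1/(4K)}$. Under (2), one of these inputs is a blind spot up to an error that decays polynomially in $N$.

### 3.2 Matching Lower-Bound on the Distance to a Blind Spot

In this subsection $n=1$ and the features are nonzero. For $D\subset\mathcal X$, let $\mathcal N(D,u)$ be its covering number at radius $u$ in the pseudometric

$$\Delta(x,x')=\max_t|\bar h_t(x)-\bar h_t(x')|,$$

and put $\mathcal J(D)=\int_0^\infty\sqrt{\log\mathcal N(D,u)}\,du$.

**Theorem 2 (Absence of Blind Spots).** *If $rT\ge C\big(\mathcal J(D)^2+\log(2/\delta)\big)$, then with probability at least $1-\delta$ the set $D$ contains no blind spot.*

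**Corollary 1 (The Blind Radius).** *Let $U$ be the closed ball of radius $\rho$ about $x_0\in\mathbb R^d$. Each statement holds with probability at least $1-\delta$.*

*(a) Suppose $|\bar h_t(x)-\bar h_t(x')|\ge\lambda|x-x'|$ on $U$ for all $t$. If $rT+\log^2(2/\delta)\le c\lambda^2\rho^2d$, then some blind spot satisfies $\|x-x_0\|_\infty\le\rho/\sqrt d$, and so lies in $U$.*

*(b) Suppose $|\bar h_t(x)-\bar h_t(x')|\le L|x-x'|$ on $U$ for all $t$. If $rT\ge C(L^2\rho^2d+\log(2/\delta))$, then $U$ contains no blind spot.*

When $\lambda\asymp L\asymp1$, the critical radius is therefore of order $\sqrt{rT/d}$. Here $\mathbb R^d$ may be any affine slice of the input space, such as an image patch.

### 3.3 Implications for LoRA End-Users

Let $\ell$ be a loss with values in $[0,1]$. Give each input $x$ a set $U_x$ of allowed perturbations and a noise law $\mu_x$ on $U_x$, all jointly Borel. For data $(X,Y)$ and $X'\sim\mu_X$, define

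$$\mathcal R_{\rm adv}(f)=\mathbb E\sup_{x'\in U_X}\ell(f(x'),Y),\qquad \mathcal R_{\rm noise}(f)=\mathbb E\,\ell(f(X'),Y).$$

**Corollary 2 (No Robust Gain from Fine-Tuning).** *Suppose every $\mu_x$ satisfies (1) with $s_0=0$, and (2). With probability at least $1-\sqrt\delta$,*

$$\mathcal R_{\rm adv}(f_{A,B})\ge\mathcal R_{\rm noise}(f_0)-2\sqrt\delta\qquad\text{for all }B.$$

The errors that the pre-trained model makes under *random* noise thus remain available to an adversary. This holds for every sample size and every algorithm, including adversarial training.

**Corollary 3 (Blind Spots Look Like Noise).** *Suppose the $H_t$ are continuous and $\mu$ satisfies (1) with $s_0=0$, and (2). There is a coupling of the Gaussian factors with an input $X$ of law exactly $\mu$ such that $X$ is a blind spot with probability at least $1-\delta$.*

No test that is independent of the frozen factors can distinguish this input from an honest sample of $\mu$.

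**Corollary 4 (Freezing $A$ versus Freezing $B$).** *Let $n=1$ and let $f_0=W^{(T)}h_T$ be scalar. Let $x_\pm\in\mathbb R^d$ satisfy $|\bar h_T(x_+)-\bar h_T(x_-)|=\gamma>0$. Suppose the features are nonzero and satisfy both Lipschitz inequalities of Corollary 1 on each ball of radius $\gamma/(4L)$ about $x_\pm$. Then the two balls can be labelled with opposite signs so that:*

*(a) one rank-one adapter, with any frozen $B\ne0$ and a trained $A$, classifies both balls without error;*

*(b) if $A$ is frozen and $rT+\log^2(2/\delta)\le c(\lambda\gamma/L)^2d$, then with probability at least $1-\delta$ no choice of $B$ does so.*

These results are consistent with [16]. An input with nonzero features that is independent of $A$ is almost surely not a blind spot, so ordinary test error does not detect the effect.

## 4 Explanation via Proof Strategy for the Upper-Bound

**Step 1 - Randomizing the Right-Hand Side.** Analytic estimates control a density at most points, but not at a prescribed point such as zero. We add $n$ rows to each factor and solve $A'\bar H(x)=Y$ for an independent Gaussian $Y$. Projecting onto the left kernel of $Y$ recovers a Gaussian factor that annihilates $\bar H(x)$.

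**Step 2 - Solving One Equation.** Fix $s_1\in(s_0,1)$ and a tolerance $\eta=\varepsilon s_1$. Let $\kappa$ be the uniform density on $[-\eta/2,\eta/2]^n$. We measure near-collisions under a probability measure $\nu$ by

$$\mathcal E(\nu)=\iint\psi\,d\nu\,d\nu,\qquad \psi=\mathbf 1\{\operatorname{sep}<\varepsilon\}\,\max\{s_1,\operatorname{sep}/\varepsilon\}^{-n}.\tag{3}$$

**Lemma 2 (Lower Tail of the Occupation Density).** *Put $b=C_0\,n\log(2n)/\varepsilon^2$, where $C_0$ is a large universal constant. Suppose $\mathcal E(\nu)\le e^{-\Lambda}$. Fix $t$, let $a\in\mathbb R^{d_t}$ and $y\in\mathbb R^n$ be independent standard Gaussian vectors, and put*

$$p(z)=\int\kappa\big(z-\bar H_t(x)^\top a\big)\,d\nu(x).$$

*Then $\mathbb P\big(p(y)<e^{-bu^2}\big)\le8e^{-u}$ whenever $u\ge1$ and $3bu^2\le\Lambda$.*

The conclusion does not depend on $\eta$, which is why we obtain exact zeros.

**Step 3 - Iterating.** We condition $\mu$ on the equations one row at a time. Lemma 2 shows that each row costs about $b$ units of entropy. A first-moment estimate keeps near-collisions rare until a constant fraction of $m$ has been spent. Condition (2) ensures that this does not happen.

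## 5 Validation on Deep ReLU Networks

We test both theorems on a backbone whose geometry can be computed. Let $\sigma$ be the ReLU, and put

$$h_1(x)=x\in\mathbb R^d,\qquad h_{t+1}(x)=\sqrt{2/W}\,\sigma(G_th_t(x))\in\mathbb R^W .$$

Here $W$ is the width and the $G_t$ are independent standard Gaussian matrices. The adapters read $h_1,\dots,h_T$. By homogeneity we restrict attention to unit inputs.

**Theorem 3 (The Rank–Depth–Radius Law).** *Let $W\ge3$ and $W\ge CdT^3\log^3W$. With probability at least $1-e^{-d}$, the backbone has the following property. For any unit vector $x_0$ and $0<\rho\le2$, put*

$$\Psi=\frac d{T^2}\log(1+T^2\rho^2).$$

*Then, with probability at least $1-\delta$ over the frozen factors:*

*(a) if $rT+\log^2(2/\delta)\le c\Psi$, some unit vector within distance $\rho$ of $x_0$ is a blind spot;*

*(b) if $rT\ge C(\Psi+\log(2/\delta))$, none is.*

For fixed $\delta$ and large $rT$, this gives three regimes.

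| Regime | Distance to the nearest blind spot |
|---|---|
| $rT^3\le cd$ | $\Theta(\sqrt{rT/d})$ |
| $Cd\le rT^3\le cd\log T$ | $T^{-1}\exp(\Theta(rT^3/d))$ |
| $rT^3\ge Cd\log(2T)$ | there is none on the sphere |

In the middle regime, the blind spot lies beyond the radius $1/T$ on which the features are bi-Lipschitz with bounded distortion. Theorem 1 still gives the correct threshold there.

## 6 Conclusion

Freezing a random input factor leaves inputs at which fine-tuning has no effect. They occur wherever the backbone preserves enough information about its input. On bi-Lipschitz backbones, excluding them from a ball of radius $\rho$ takes total rank of order $\rho^2d$.

The results have three limits. They prove existence, and give no efficient algorithm for finding a blind spot. We have not measured Assumption 1 on trained models. Finally, our matching bounds concern $n=1$. For sequences, (2) grows like $n(r+n)\log(2n)$, which may not be optimal.

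## A Proof of Theorem 1

### A.1 Auxiliary Result

**Cartan's estimate** [17, Chapter I, Theorem 11]. *Let $f$ be holomorphic on $|\zeta|\le2eR_0$, with $f(0)=1$ and $\log|f|\le S$ there. Let $0<\beta<1$. Then $\log|f(\zeta)|\ge-\big(2+\log\frac{3e}{2\beta}\big)S$ on $|\zeta|\le R_0$, outside discs whose radii sum to at most $4\beta R_0$.*

### A.2 Proof of Lemma 2

Write $H=\bar H_t$, $M=nu/\varepsilon^2$ and $R=3\sqrt{nu}$. We will use

$$\varepsilon^{-n}\le e^M,\qquad e^u\le e^M,\qquad \operatorname{vol}\{|z|\le R\}\le(18\pi eu)^{n/2}\le e^{3M}.$$

Also $bu^2=C_0Mu\log(2n)\ge3M$, so $\Lambda\ge9M$.

**Step 1 - Fourier Decay.** With $\hat p(\omega)=\int e^{-i\omega\cdot z}p(z)\,dz$, we have

$$\mathbb E|\hat p(\omega)|^2=|\hat\kappa(\omega)|^2\iint e^{-|(H(x)-H(x'))\omega|^2/2}\,d\nu\,d\nu\le|\hat\kappa(\omega)|^2\iint e^{-\operatorname{sep}^2|\omega|^2/2}\,d\nu\,d\nu .$$

Define

$$J=(2\pi)^{-n}\int|\hat p(\omega)|^2\exp\big(\min\{\varepsilon^2|\omega|^2/4,\ \Lambda\}\big)\,d\omega .$$

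Since $|\hat\kappa|\le1$, the pairs with $\operatorname{sep}\ge\varepsilon$ contribute at most $(2\pi)^{-n}\int e^{-\varepsilon^2|\omega|^2/4}d\omega\le\varepsilon^{-n}$ to $\mathbb EJ$. For any other pair, Plancherel's identity and $|\hat\kappa|\le1$ give

$$(2\pi)^{-n}\int|\hat\kappa|^2e^{-\operatorname{sep}^2|\omega|^2/2}\,d\omega\le\min\{\eta^{-n},\operatorname{sep}^{-n}\}=\varepsilon^{-n}\psi .$$

These pairs contribute at most $e^\Lambda\varepsilon^{-n}\mathcal E(\nu)\le\varepsilon^{-n}$. By Markov's inequality, with probability at least $1-2e^{-u}$,

$$J\le\varepsilon^{-n}e^u\le e^{2M}.\tag{4}$$

**Step 2 - Locating the Mass.** Since $\|H(x)\|_F^2\le n$, Jensen's inequality gives $\mathbb E\exp(|H(x)^\top a|^2/(4n))\le\sqrt2$. Hence $\mathbb P(|H(x)^\top a|>2\sqrt{nu})\le\sqrt2e^{-u}$ for each $x$. The support of $\kappa$ has radius at most $\sqrt n/2$. By Fubini and Markov, with probability at least $1-3e^{-u}$,

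$$\int_{|z|\le R}p(z)\,dz\ge\tfrac12.\tag{5}$$

Fix $a$ satisfying (4) and (5).

**Step 3 - An Entire Approximation.** For $z\in\mathbb C^n$, put

$$F(z)=(2\pi)^{-n}\int_{\varepsilon^2|\omega|^2\le4\Lambda}\hat p(\omega)e^{i\omega\cdot z}\,d\omega .$$

Plancherel's identity and (4) give

$$\|p-F\|_{L^2(\mathbb R^n)}^2\le e^{2M-\Lambda}.\tag{6}$$

Cauchy–Schwarz gives

$$|F(z)|^2\le J\,(2\pi)^{-n}\int e^{-\varepsilon^2|\omega|^2/4-2\omega\cdot\operatorname{Im}z}\,d\omega\le\exp\big(3M+4|\operatorname{Im}z|^2/\varepsilon^2\big).\tag{7}$$

By (6) and the volume bound, $\int_{|z|\le R}|p-F|\le e^{5M/2-\Lambda/2}\le\frac14$. Together with (5), this yields a real point $z_0$ with

$$|z_0|\le R,\qquad |F(z_0)|\ge\tfrac14e^{-3M}\ge e^{-5M}.$$

**Step 4 - Propagating the Lower Bound.** For a unit vector $\theta\in\mathbb R^n$, let $f(\zeta)=F(z_0+\zeta\theta)/F(z_0)$. Since $R^2/\varepsilon^2=9M$, inequality (7) gives $\log|f|\le CM$ on $|\zeta|\le4eR$.

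Apply Cartan's estimate with $R_0=2R$ and $\beta=e^{-u}/(16e^4R^2)$. Here $2+\log\frac{3e}{2\beta}\le Cu\log(2n)$. For $C_0$ large enough, we obtain

$$|F(z_0+\tau\theta)|\ge e^{-CMu\log(2n)}\ge2e^{-bu^2}\tag{8}$$

for all $\tau\in[0,2R]$ outside a set of length at most $16\beta R$.

Write $y=z_0+\tau\theta$ in polar coordinates about $z_0$. Given $\theta$, the radius $\tau>0$ has density

$$q(\tau)\propto\tau^{n-1}e^{-(\tau+\theta\cdot z_0)^2/2}.$$

If $\tau\le2R$ and $0\le v\le1/R$, then $q(\tau+v)\ge e^{-4}q(\tau)$. Integrating over $v$ shows that $q\le e^4R$ on $[0,2R]$. The exceptional set therefore has probability at most $16e^4\beta R^2=e^{-u}$.

Moreover, $\mathbb P(\tau>2R)\le\mathbb P(|y|>R)\le\sqrt2e^{-9u/4}\le e^{-u}$. So (8) holds at $y$ with probability at least $1-2e^{-u}$.

Finally, the density of $y$ is at most $1$. By (6) and Chebyshev's inequality,

$$\mathbb P\big(|p(y)-F(y)|>e^{-bu^2}\big)\le e^{2bu^2+2M-\Lambda}\le e^{2M-bu^2}\le e^{-u}.$$

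Outside all these events, $p(y)\ge e^{-bu^2}$. The failure probabilities sum to $8e^{-u}$. ∎

### A.3 The Proof

**Step 1 - Reductions.** By Lusin's theorem, there is a compact $D'\subset D$ with $\mu(D')\ge e^{-m/3}$ on which all $\bar H_t$ are continuous. Put $\nu_0=\mu(\cdot\mid D')$. By (1),

$$\nu_0^{\otimes2}(\operatorname{sep}<s\varepsilon)\le e^{-m/3}s^{2K}\qquad(s_0<s\le1).\tag{9}$$

Fix $s_1\in(s_0,1)$, and let $\eta,\kappa,\psi$ be as in Section 4. We will show that

$$\mathbb P\Big(\min_{x\in D'}\max_t\|A^{(t)}\bar H_t(x)\|_F\le\sqrt{n(r+n)}\,\eta\Big)\ge1-\delta.\tag{10}$$

The minimum is attained, so letting $s_1\downarrow s_0$ then proves the theorem.

Let $A_t'\in\mathbb R^{(r+n)\times d_t}$ and $Y_t\in\mathbb R^{(r+n)\times n}$ be independent standard Gaussian matrices. Choose $V_t\in\mathbb R^{r\times(r+n)}$, measurably in $Y_t$, with orthonormal rows and $V_tY_t=0$. The matrices $V_tA_t'$ are independent and standard Gaussian, so we may take $A^{(t)}=V_tA_t'$. Then

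$$\|A^{(t)}\bar H_t(x)\|_F\le\|A_t'\bar H_t(x)-Y_t\|_F.\tag{11}$$

List the $k=(r+n)T$ rows of the pairs $(A_t',Y_t)$ as $(a_i,y_i)$, where row $i$ belongs to layer $t(i)$. Note that $K=nk$. Put

$$w_i(x)=\kappa\big(y_i-\bar H_{t(i)}(x)^\top a_i\big),\qquad Z_j=\int\prod_{i\le j}w_i\,d\nu_0,\qquad Z_0=1 .$$

If $Z_k>0$, then some $x\in D'$ makes every entry of every $A_t'\bar H_t(x)-Y_t$ at most $\eta/2$ in absolute value. By (11), it suffices to prove that $\mathbb P(Z_k>0)\ge1-\delta$.

**Step 2 - Near-Collisions Stay Rare.** For $0\le j<k$, define

$$I_j=\iint\psi(x,x')\prod_{i\le j}w_i(x)w_i(x')\,d\nu_0(x)\,d\nu_0(x').$$

Consider a pair with $\operatorname{sep}<\varepsilon$. The density of $y_i$ is at most $1$, so

$$\mathbb E[w_i(x)w_i(x')]\le\mathbb E\,(\kappa*\kappa)\big((\bar H_{t(i)}(x)-\bar H_{t(i)}(x'))^\top a_i\big)\le\min\{\eta^{-n},\operatorname{sep}^{-n}\}=\varepsilon^{-n}\psi .$$

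The second inequality holds because $\kappa*\kappa$ is a probability density bounded by $\eta^{-n}$, and its Gaussian argument has density at most $\operatorname{sep}^{-n}$ when $\operatorname{sep}>0$.

The rows are independent, and $\psi$ is either $0$ or at least $1$. Hence $\mathbb EI_j\le\varepsilon^{-K}\iint\psi^k\,d\nu_0\,d\nu_0$. By (9),

$$\iint\psi^k\,d\nu_0\,d\nu_0=\nu_0^{\otimes2}(\operatorname{sep}<\varepsilon)+\int_{s_1}^1Ks^{-K-1}\,\nu_0^{\otimes2}(\operatorname{sep}<s\varepsilon)\,ds\le2e^{-m/3}.$$

Markov's inequality and (2) now give

$$\mathbb P\big(I_j>e^{-m/4}\text{ for some }j<k\big)\le2k\varepsilon^{-K}e^{-m/12}\le e^{-m/24}\le\delta/2.\tag{12}$$

**Step 3 - Adding the Rows.** Let $\mathcal F_j$ be generated by the first $j$ rows. Call $j<k$ *good* if $Z_j\ge e^{-m/16}$ and $I_j\le e^{-m/4}$. At a good time, the probability measure $\nu_j=Z_j^{-1}\big(\prod_{i\le j}w_i\big)\nu_0$ satisfies

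$$\mathcal E(\nu_j)=I_j/Z_j^2\le e^{-m/8}.$$

Conditionally on $\mathcal F_j$, Lemma 2 then applies to $Z_{j+1}/Z_j=\int w_{j+1}\,d\nu_j$, with $\Lambda=m/8$.

Put $u_*=\sqrt{m/(24b)}$, so that $3bu_*^2=\Lambda$. If $j$ is good, define

$$\xi_{j+1}=\min\big\{u_*^2,\ b^{-1}\log_+(Z_j/Z_{j+1})\big\},$$

and otherwise put $\xi_{j+1}=0$. Then

$$\mathbb P(\xi_{j+1}>u^2\mid\mathcal F_j)\le8e^{-u}\qquad\text{for all }u\ge0.$$

This is Lemma 2 when $1\le u\le u_*$, and it is trivial otherwise.

Since $\xi_{j+1}/u_*\le\sqrt{\xi_{j+1}}$ and $e^x\le1+xe^x$, there is a universal $C_1$ with

$$\mathbb E\big[e^{\xi_{j+1}/(2u_*)}\mid\mathcal F_j\big]\le1+\frac1{2u_*}\mathbb E\big[\xi_{j+1}e^{\sqrt{\xi_{j+1}}/2}\mid\mathcal F_j\big]\le e^{C_1/u_*}.$$

With $C$ large enough, (2) gives $u_*^2\ge4C_1k$ and $u_*\ge4\log(2/\delta)$. Therefore

$$\mathbb P\Big(\sum_{i\le k}\xi_i\ge u_*^2\Big)\le e^{C_1k/u_*-u_*/2}\le e^{-u_*/4}\le\delta/2.\tag{13}$$

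**Step 4 - Conclusion.** Suppose that neither event in (12) and (13) occurs. Time $0$ is good. If times $0,\dots,j$ are good, then none of $\xi_1,\dots,\xi_{j+1}$ was truncated, because their sum is less than $u_*^2$. Hence

$$Z_{j+1}\ge\exp\Big(-b\sum_{i\le j+1}\xi_i\Big)>e^{-m/24}.$$

So $j+1$ is good if $j+1<k$. By induction $Z_k>0$, which proves (10). ∎

## B Proofs of Theorem 2 and the Corollaries

**Proof of Theorem 2.** We use a symmetry argument of Schechtman [22]. The vector $G(x)=(A^{(t)}\bar h_t(x))_t$ is standard Gaussian in $\mathbb R^{rT}$. For fixed $x,x'$, write $G(x)=P+Q$ and $G(x')=P-Q$.

The features have equal lengths, so $P$ and $Q$ are independent. The coordinates of $Q$ are independent, with standard deviations at most $\Delta(x,x')/2$. Given $P$, the map $q\mapsto|P+q|-|P-q|$ is odd and $2$-Lipschitz. Gaussian concentration gives

$$\mathbb P\Big(\big||G(x)|-|G(x')|\big|>v\Big)\le2e^{-v^2/(2\Delta(x,x')^2)}.$$

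Dudley's inequality [27, Theorem 8.1.6] bounds the oscillation over $D$ of a process with such increments by $C(\mathcal J(D)+v\operatorname{diam}_\Delta D)$, with probability at least $1-2e^{-v^2}$. The diameter is at most $2$. Combining this with the concentration of $|G(x_0)|$ at one point $x_0\in D$ gives, with probability at least $1-\delta$,

$$\inf_{x\in D}|G(x)|\ge\sqrt{rT}-C\big(\mathcal J(D)+\sqrt{\log(2/\delta)}\big)>0.\qquad∎$$

**Proof of Corollary 1.** (a) Let $\mu$ be uniform on the cube $\|x-x_0\|_\infty\le\rho/\sqrt d$. Comparing volumes gives $\mathbb P(|X-X'|<v)\le(3v/\rho)^d$. The features are unit vectors, so $\lambda\rho\le1$. With $\varepsilon=\lambda\rho/(3e)$,

$$\mathbb P(\operatorname{sep}<s\varepsilon)\le e^{-d}s^d .$$

For small $c$, the hypothesis gives $d\ge2K$ and (2) with $m=d$. Apply Theorem 1 with $s_0=0$.

(b) We have $\mathcal J(U)\le\int_0^{L\rho}\sqrt{d\log(3L\rho/u)}\,du\le CL\rho\sqrt d$. Apply Theorem 2. ∎

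The next two proofs use $e^{-m/4}\le\delta$, which follows from (2).

**Proof of Corollary 2.** For a data point $(x,y)$, let $\bar\ell=\int\ell(f_0(x'),y)\,d\mu_x(x')$, and put

$$D_{x,y}=\{x'\in U_x:\ \ell(f_0(x'),y)\ge\bar\ell-\delta\}.$$

Since $0\le\ell\le1$, we have $\mu_x(D_{x,y})\ge\delta$. By Theorem 1, this set contains a blind spot with probability at least $1-\delta$.

By Fubini and Markov, with probability at least $1-\sqrt\delta$ over $A$, it does so for all but a $\sqrt\delta$ fraction of data points. (The events involved are analytic, hence universally measurable.) At each such data point, Lemma 1 shows that every $f_{A,B}$ has adversarial loss at least $\bar\ell-\delta$. Integrate over $(x,y)$. ∎

**Proof of Corollary 3.** We use Strassen's theorem [24, Theorem 11]. For a closed relation $\mathcal Z$ between Polish probability spaces with laws $\mu$ and $\mu'$, it provides a coupling that gives $\mathcal Z$ mass at least $1-\delta$ whenever

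$$\mu(D)\le\mu'(\mathcal Z(D))+\delta\quad\text{for all open }D.$$

Here $\mathcal Z(D)$ is the set of points related to some point of $D$.

The relation "$x$ is a blind spot of $A$" is closed. The inequality is trivial if $\mu(D)\le\delta$, and otherwise it follows from Theorem 1. ∎

**Proof of Corollary 4.** Let $\mu$ be uniform on the cube about $x_+$ used in Corollary 1, with $\rho=\gamma/(4L)$. Choose $s\in\{\pm1\}$ so that $sf_0\le0$ on a subset $D$ of this cube with $\mu(D)\ge\frac12$. Label the ball about $x_\pm$ by $\pm s$.

(a) Put $w=(\bar h_T(x_+)-\bar h_T(x_-))/\gamma$. Then $w\cdot\bar h_T(x_\pm)=\pm\gamma/2$, so $\pm w\cdot\bar h_T\ge\gamma/4$ on the respective balls. In the last layer $B$ is a nonzero scalar. Choose $A$ so that $BA=s\beta w^\top$ with $\beta>4|W^{(T)}|/\gamma$. The output then has the required sign on both balls.

(b) As in Corollary 1(a), Theorem 1 gives a blind spot in $D$. There $sf_{A,B}=sf_0\le0$ for every $B$. ∎

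## C Proof of Theorem 3

The next lemma combines the arc-cosine kernel [6], its depth asymptotics [13], and the subspace counting of [4].

**Lemma 3 (Geometry of the Features).** *Under the width condition of Theorem 3, with probability at least $1-e^{-d}$, all unit inputs have nonzero features and*

$$c_2\min\{|x-x'|,1/t\}\le|\bar h_t(x)-\bar h_t(x')|\le C_2\min\{|x-x'|,1/t\}$$

*for all unit $x,x'$ and all $t\le T$. Here $0<c_2\le1\le C_2$ are universal.*

*Proof.* **Step 1 - One Layer.** Put $\beta=1/(2T)$. For $u\ne v$, let $w=(u-v)/|u-v|$ and

$$f_{u,v}(g)=\frac{2(\sigma(g\cdot u)-\sigma(g\cdot v))^2}{|u-v|^2}\ \le\ q_w(g):=2(g\cdot w)^2 .$$

For standard Gaussian $g$, the identity $\mathbb E[g\,\sigma(g\cdot u)]=u/2$ and Cauchy–Schwarz give $\mathbb Ef_{u,v}\ge\frac12$. Let $\hat{\mathbb E}$ denote the average over the rows of $G_t$. We claim that, for all $t<T$,

$$|\hat{\mathbb E}f_{u,v}-\mathbb Ef_{u,v}|\le\beta\,\mathbb Ef_{u,v}\qquad\text{for all distinct }u,v\in h_t(\mathbb R^d).\tag{14}$$

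Condition on the earlier layers. By Sauer's lemma [21], $W$ linear forms have at most $(W+1)^d$ activation patterns on a $d$-dimensional space. So $h_t(\mathbb R^d)$ lies in at most $(W+1)^{dT}$ subspaces of dimension at most $d$. Each pair $u,v$ therefore lies in one of at most $(W+1)^{2dT}$ subspaces of dimension at most $2d$. Fix one of these.

Choose $M=C\log(2T)$ so that $\mathbb E(q_w-M)_+\le\beta/10$. Membership in a superlevel set of $f_{u,v}$ or $q_w$ is decided by $O(1)$ polynomial inequalities of bounded degree in $O(d)$ parameters. These sets thus have VC dimension $O(d)$ [9].

Let $\Gamma=CdT\log W$. Apply the VC inequality to the superlevel sets, and the Gaussian singular value bounds to $q_w$ [27]. With probability at least $1-Ce^{-\Gamma}$, the empirical means of all the functions

$$\min\{f_{u,v},M\},\qquad\min\{q_w,M\},\qquad q_w$$

lie within $CM\sqrt{\Gamma/W}\le\beta/10$ of their expectations.

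On this event, $\hat{\mathbb E}(f_{u,v}-M)_+\le\hat{\mathbb E}(q_w-M)_+\le3\beta/10$. It follows that $|\hat{\mathbb E}f_{u,v}-\mathbb Ef_{u,v}|\le\beta/2$. A union bound over subspaces and layers proves (14) with probability at least $1-e^{-d}$.

**Step 2 - Angles.** The set $h_t(\mathbb R^d)$ is a cone containing $0$. Taking $v=0$ in (14) shows that nonzero features remain nonzero.

Let $\theta_t$ be the angle between $h_t(x)$ and $h_t(x')$, where $x\ne x'$. If $u,v$ make an angle $\theta$, then the angle $\varphi(\theta)$ between $\sigma(g\cdot u)$ and $\sigma(g\cdot v)$ in $L^2$ satisfies [6]

$$\cos\varphi(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .$$

For nonzero nonnegative vectors $p,q$, we have $\sin\angle(p,q)=\min_{s\ge0}|p-sq|/|p|$. Apply (14) to the pairs $(u,sv)$ and $(u,0)$ to obtain

$$e^{-1/T}\le\frac{\sin\theta_{t+1}}{\sin\varphi(\theta_t)}\le e^{1/T}.$$

We have $0<\varphi(\theta)<\theta$ and $\varphi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. By compactness,

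$$\frac1{\sin\varphi(\theta)}-\frac1{\sin\theta}\asymp1\ \text{ on }(0,\tfrac\pi2],\qquad \sin\varphi(\theta)\asymp\theta\ \text{ on }(0,\pi].$$

For $t\ge2$ the features are nonnegative, so $\theta_t\le\pi/2$. Thus $z_t=1/\sin\theta_t$ satisfies $z_2\asymp1/\theta_1$ and

$$e^{-1/T}(z_t+c)\le z_{t+1}\le e^{1/T}(z_t+C).$$

Hence $z_t\asymp1/\theta_1+t$ for $2\le t\le T$. This gives the claim, and the case $t=1$ is immediate. ∎

**Proof of Theorem 3.** Work on the event of Lemma 3. Put $\rho_*=\min\{\rho,1/T\}$ and $Q=2\rho/\rho_*$. Then $\rho_*^2\,d\log Q\asymp\Psi$.

(a) Let $\mu$ be the law of $v+\sqrt{1-|v|^2}\,x_0$, where $v$ is uniform in the ball of radius $\rho/4$ in $x_0^\perp$. It is supported on unit vectors within distance $\rho$ of $x_0$, and $\mathbb P(|X-X'|<a)\le(4a/\rho)^{d-1}$.

Take $\varepsilon=c_2\rho_*/8$. For $s\le1$, Lemma 3 shows that $\operatorname{sep}(x,x')<s\varepsilon$ forces $|x-x'|<s\rho_*/8$. Therefore

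$$\mathbb P(\operatorname{sep}<s\varepsilon)\le(s/Q)^{d-1}.$$

Since $\Psi\le4d$, the hypothesis gives $2K\le d-1$. So (1) holds with $s_0=0$ and $m=(d-1)\log Q$. As $m\varepsilon^2\asymp\Psi$, Theorem 1 applies.

(b) Keep only the layers $t\ge T/2$, of which there are at least $T/2$. For these layers, $\Delta(x,x')\le C\min\{|x-x'|,1/T\}$. The cap $D$ of radius $\rho$ about $x_0$ therefore satisfies

$$\mathcal J(D)\le\int_0^{C\rho_*}\sqrt{d\log(1+C\rho/u)}\,du\le C\rho_*\sqrt{d\log Q}\le C\sqrt\Psi .$$

Apply Theorem 2 to these layers. ∎

## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

[2] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.

[3] S. Berman. Harmonic analysis of local times and sample functions of Gaussian processes. *Trans. AMS*, 1969.

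[4] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[5] A. Cheng, A. Eslamian, J. Cheng, M. Zargham, Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.

[6] Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[7] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. *NeurIPS*, 2020.

[8] D. Geman, J. Horowitz. Occupation densities. *Annals of Probability*, 1980.

[9] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[10] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

[11] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.

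[12] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

[13] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

[14] E. Hu et al. LoRA: low-rank adaptation of large language models. *ICLR*, 2022.

[15] Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: when random projections help (and when they don't). arXiv:2601.21719, 2026.

[16] A. Kratsios, T. S. Cheng, A. Lucchi, H. Sáez de Ocáriz Borde. Sharp generalization bounds for foundation models with asymmetric randomized low-rank adapters. arXiv:2506.14530, 2025.

[17] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.

[18] H.-C. Luong, L. Chen. Why LoRA fails to forget: regularized low-rank adaptation against backdoors in language models. arXiv:2601.06305, 2026.

[19] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.

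[20] A. Montanari, E. Subag. Solving overparametrized systems of random equations: I. arXiv:2306.13326, 2023.

[21] N. Sauer. On the density of families of sets. *J. Combinatorial Theory A*, 1972.

[22] G. Schechtman. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. *GAFA Seminar*, 1989.

[23] A. Slimane Ali, D. Ngwe Pouth. Frozen factor or spectral band? In LoRA, the factor matters more at low rank. arXiv:2610.06621, 2026.

[24] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

[25] Y. Sun, Z. Li, Y. Li, B. Ding. Improving LoRA in privacy-preserving federated learning. *ICLR*, 2024.

[26] M. Talagrand. Intersecting random half cubes. *Random Structures & Algorithms*, 1999.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[28] L. Zhang et al. LoRA-FA: memory-efficient low-rank adaptation for large language models fine-tuning. arXiv:2308.03303, 2023.

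[29] J. Zhu et al. Asymmetry in low-rank adapters of foundation models. *ICML*, 2024.
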